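# A One-Supermartingale Proof of the Risk Bounds for the Static Extended Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vilmarest and Wintenberger bounded the cumulative excess risk of the static Extended Kalman Filter (EKF) in generalized linear models, with high probability and for all horizons, once the estimate has settled near the optimum. We prove their bounded and sub-gaussian theorems together, from one exponential moment bound and one application of Ville's inequality. Every numerical constant in these theorems decreases. We also give short proofs that the estimate does settle in logistic and linear regression. In the logistic case, convergence holds even without the usual truncation.

## 1 Introduction

A basic task in sequential learning is to fit a linear predictor $\theta^TX$ of a response $y$ in one pass over i.i.d. data. Second-order methods can keep the cumulative excess risk of order $d\ln n$ after $n$ observations in dimension $d$. The standard example is the Online Newton Step (ONS) of Hazan et al. (2007). Its regret bound was turned into a high probability risk bound by Mahdavi et al. (2015), and more general conversions are due to Mehta (2017) and van der Hoeven et al. (2023).

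The static EKF (Fahrmeir, 1992) resembles the ONS but uses neither a step size nor a projection. De Vilmarest and Wintenberger (2021), henceforth VW, proved that it reaches the same rate once it stays near the optimum, even under misspecification. Their proof centers the gradient term of a regret inequality and applies a self-normalized inequality of Bercu and Touati (2008). This leaves several random quadratic terms, which require further concentration. In total they combine two deviation bounds in the bounded setting, and four in a separate proof for the quadratic loss. The later analysis of the ONS by Wintenberger (2021) follows the same scheme.

We show that the centering is unnecessary. Near the optimum, the increment of a natural potential already has an exponential moment below one, with a margin proportional to the excess risk.

Several ingredients are known. The algebra behind the potential is that of recursive least squares and of the ONS (Lai and Wei, 1982; Cesa-Bianchi and Lugosi, 2006, Chapter 11; Hazan et al., 2007), and VW use it too. Deriving an exponential moment bound from a Bernstein condition is a standard route to fast rates, see Koolen et al. (2016). For well-specified models, related supermartingales appear in Abbasi-Yadkori et al. (2011) and Waudby-Smith and Ramdas (2020). Also in the well-specified case, Lee et al. (2026) control the quadratic part of our potential for the same recursion after a warm start.

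### 1.1 Contributions

The main contribution is the proof in Section 3 of the two main results of VW, their Theorems 1 and 2. (We use the numbering of their arXiv version.) After dividing the gradient by the square root of the curvature, both settings of Section 2 satisfy the same moment condition, and a single lemma on scalar random variables handles them. Beyond the inequalities of Jensen and Cauchy–Schwarz, the only probabilistic result used is Ville's inequality. The complete proof is in Appendix A.

Sections 4 and 5 treat the convergence phase and are not needed for the main results. In Section 4 we recover the global logistic bound of VW with a shorter convergence time, and we extend it to the untruncated EKF. In Section 5 we obtain a convergence time for the quadratic loss from the local theorem itself.

## 2 Definitions and assumptions

The loss is the negative log-likelihood of a generalized linear model. Up to a term free of $z$, it is $\ell(y,z)=(b(z)-yz)/a$, with $b$ twice continuously differentiable. Primes denote derivatives in $z$. The curvature $\ell''(z)=b''(z)/a$ does not depend on $y$. It is positive, being proportional to the variance of the model.

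Start from any $\hat\theta_1\in\mathbb R^d$ and $P_1\succ0$. Written for the inverse of $P_t$, the static EKF is

$$
P_{t+1}^{-1}=P_t^{-1}+\alpha_tX_tX_t^T,\qquad \hat\theta_{t+1}=\hat\theta_t-g_tP_{t+1}X_t, \tag{1}
$$

where $\alpha_t=\ell''(\hat\theta_t^TX_t)$ and $g_t=\ell'(y_t,\hat\theta_t^TX_t)$.

The assumptions are those of VW. The first two are in force throughout, and the data need not follow the model.

**Assumption 1.** The pairs $(X_t,y_t)$ are independent and distributed as $(X,y)$. Moreover $\|X\|\le D_X$ a.s. and $\Lambda_{\min}:=\lambda_{\min}(\mathbb E[XX^T])>0$.

**Assumption 2.** The risk $L(\theta)=\mathbb E[\ell(y,\theta^TX)]$ is finite and has a minimizer $\theta^*$.

Let $B_\varepsilon$ be the closed ball of radius $\varepsilon$ around $\theta^*$. The next two assumptions describe the two settings.

**Assumption 3 (bounded setting).** For each $\varepsilon>0$ there are constants $\kappa_\varepsilon,h_\varepsilon,\rho_\varepsilon$, with $\rho_\varepsilon\to1$ as $\varepsilon\to0$, such that for all $\theta,\theta'\in B_\varepsilon$, a.s.,

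$$
\ell'(y,\theta^TX)^2\le\kappa_\varepsilon\ell''(\theta^TX),\qquad \ell''(\theta^TX)\le h_\varepsilon,\qquad \ell''(\theta^TX)\ge\rho_\varepsilon\ell''(\theta'^TX).
$$

**Assumption 4 (quadratic setting).** The loss is $(y-z)^2/2$. There are $\sigma^2>0$ and $D_{\rm app}\ge0$ such that for all $s\in\mathbb R$, a.s.,

$$
\mathbb E\big[e^{s(y-\mathbb E[y\mid X])}\mid X\big]\le e^{\sigma^2s^2/2},\qquad \big|\mathbb E[y\mid X]-\theta^{*T}X\big|\le D_{\rm app}.
$$

We write

$$
r_t=L(\hat\theta_t)-L(\theta^*),\qquad V_t=(\hat\theta_t-\theta^*)^TP_t^{-1}(\hat\theta_t-\theta^*),\qquad p_t=\lambda_{\max}(P_t).
$$

By (1), $p_t$ is non-increasing. The natural filtration is $(\mathcal F_t)$, and $\delta$ always lies in $(0,1)$.

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale started at $1$ ever exceeds $\delta^{-1}$ with probability at most $\delta$. In particular, if $(U_t)_{t>k}$ is adapted and $\mathbb E[e^{U_t}\mid\mathcal F_{t-1}]\le1$, then with probability at least $1-\delta$,

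$$
\sum_{t=k+1}^{k+n}U_t\le\ln\delta^{-1}\qquad\text{for all }n\ge1. \tag{2}
$$

## 3 The filter near the optimum

The local bounds of VW start from a convergence time, which we make explicit in Sections 4 and 5.

**Assumption 5.** For all $\varepsilon$ and $\delta$ there is an integer $\tau=\tau(\varepsilon,\delta)$ such that $\mathbb P(\hat\theta_t\in B_\varepsilon\text{ for all }t>\tau)\ge1-\delta$.

### 3.1 Main results

We replace Assumptions 3 and 4 by one condition, with constants $\varepsilon,\kappa,h>0$ and $\rho\in(1/2,1]$. For every $\theta\in B_\varepsilon$ and every $\theta'$ on the segment $[\theta^*,\theta]$, we require that a.s.

$$
\mathbb E\left[\exp\left(\frac{\ell'(y,\theta^TX)^2}{\kappa\,\ell''(\theta^TX)}\right)\Bigm|X\right]\le e,\qquad \ell''(\theta^TX)\le h,\qquad \rho\le\frac{\ell''(\theta'^TX)}{\ell''(\theta^TX)}\le\frac1\rho. \tag{C}
$$

We set

$$
c=\rho(2\rho-1),\qquad \lambda=\frac{\ln(2\rho)}{6(2\kappa+h\varepsilon^2D_X^2)}.
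$$

**Theorem 1.** *Assume (C) and fix an integer $k\ge0$. With probability at least $1-\delta$, every $n\ge1$ such that $\hat\theta_{k+1},\dots,\hat\theta_{k+n}\in B_\varepsilon$ satisfies*

$$
V_{k+n+1}+c\sum_{t=k+1}^{k+n}r_t\le d\kappa\ln\left(1+n\frac{hp_1D_X^2}{d}\right)+V_{k+1}+\frac{\ln\delta^{-1}}{\lambda}.
$$

The two theorems of VW follow by taking $k=\tau$.

**Corollary 2.** *Under Assumptions 3 and 5, suppose that $\rho_\varepsilon>0.95$. With probability at least $1-2\delta$, for all $n\ge1$,*

$$
\sum_{t=\tau+1}^{\tau+n}r_t\le\frac65d\kappa_\varepsilon\ln\left(1+n\frac{h_\varepsilon p_1D_X^2}{d}\right)+\frac65\lambda_{\max}(P_{\tau+1}^{-1})\varepsilon^2+11\big(2\kappa_\varepsilon+h_\varepsilon\varepsilon^2D_X^2\big)\ln\delta^{-1}.
$$

Theorem 1 of VW is the same statement with $(\frac52,5,30)$ in place of $(\frac65,\frac65,11)$, and with probability $1-3\delta$.

**Corollary 3.** *Under Assumptions 4 and 5, let $\varepsilon>0$. With probability at least $1-2\delta$, for all $n\ge1$,*

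$$
\begin{aligned}
\sum_{t=\tau+1}^{\tau+n}r_t\le{}&d\big(3\sigma^2+2D_{\rm app}^2+2\varepsilon^2D_X^2\big)\ln\left(1+n\frac{p_1D_X^2}{d}\right)+\lambda_{\max}(P_{\tau+1}^{-1})\varepsilon^2\\
&+9\big(6\sigma^2+4D_{\rm app}^2+5\varepsilon^2D_X^2\big)\ln\delta^{-1}.
\end{aligned}
$$

Theorem 2 of VW has probability $1-5\delta$, and its three coefficients are

$$
\tfrac{15}2d\big(8\sigma^2+D_{\rm app}^2+\varepsilon^2D_X^2\big),\qquad 5,\qquad 115\big(\sigma^2(4+p_1D_X^2/4)+D_{\rm app}^2+2\varepsilon^2D_X^2\big).
$$

Each exceeds its counterpart in Corollary 3.

Theorem 1 rests on the two lemmas below. Their proofs, and those of the three results above, are in Appendix A.

### 3.2 A potential for the recursion: the pathwise analysis

Fix $u\in\mathbb R^d$ and write $\|x\|_H^2=x^THx$. Expanding the square with the two updates in (1) gives

$$
\|\hat\theta_{t+1}-u\|_{P_{t+1}^{-1}}^2-\|\hat\theta_t-u\|_{P_t^{-1}}^2=\alpha_t\big((\hat\theta_t-u)^TX_t\big)^2-2g_t(\hat\theta_t-u)^TX_t+g_t^2X_t^TP_{t+1}X_t. \tag{3}
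$$

We follow the potential

$$
\Phi_t=V_t+\kappa\ln\det P_t.
$$

It has a bayesian meaning: $e^{-\Phi_t/(2\kappa)}$ is proportional to the density of $\mathcal N(\hat\theta_t,\kappa P_t)$ at $\theta^*$. Its increment depends only on a standardized prediction error, a standardized residual and a leverage:

$$
v_t=\sqrt{\ell''(\hat\theta_t^TX_t)}\,(\hat\theta_t-\theta^*)^TX_t,\qquad \zeta_t=\frac{g_t}{\sqrt{\ell''(\hat\theta_t^TX_t)}},\qquad w_t=\alpha_tX_t^TP_{t+1}X_t.
$$

**Lemma 4.** *For any data, $0\le w_t<1$ and*

$$
\Phi_{t+1}-\Phi_t\le\Delta_t:=v_t(v_t-2\zeta_t)+w_t(\zeta_t^2-\kappa).
$$

### 3.3 From one step to the cumulative risk

Near the optimum, the first term of $\Delta_t$ has a negative mean of order $\mathbb E[v_t^2]$. Its higher moments, and the excess risk, are controlled by the same quantity. The second term costs nothing, because $w_t$ does not depend on $y_t$. The next lemma makes this precise.

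**Lemma 5.** *Assume (C) and fix $\theta\in B_\varepsilon$. Let*

$$
v=\sqrt{\ell''(\theta^TX)}\,(\theta-\theta^*)^TX,\qquad \zeta=\ell'(y,\theta^TX)\big/\sqrt{\ell''(\theta^TX)},
$$

*and let $w\in[0,1]$ be any measurable function of $X$. Then*

$$
\mathbb E\exp\Big(\lambda\big[v(v-2\zeta)+w(\zeta^2-\kappa)\big]\Big)\le\exp\Big(-\lambda c\big[L(\theta)-L(\theta^*)\big]\Big).
$$

Thus $\exp\big(\lambda(\Phi_t+c\sum_{s<t}r_s)\big)$ is a supermartingale as long as the estimate stays in $B_\varepsilon$. Theorem 1 is Ville's inequality for this process.

## 4 Logistic setting

In this section and the next we take $D_X=1$. This loses no generality, since the map $(X,\theta,P)\mapsto(X/D_X,D_X\theta,D_X^2P)$ preserves the recursion and the risk.

Let $y\in\{-1,1\}$ and $\ell(y,z)=\ln(1+e^{-yz})$. Following Bercu et al. (2020), VW study the *truncated* EKF, which runs (1) with

$$
\alpha_t=\max\big(t^{-\beta},\ell''(\hat\theta_t^TX_t)\big),\qquad 0<\beta<1/2.
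$$

The results of this section cover both this algorithm and the *plain* EKF of Section 2.

### 4.1 The global bound

**Theorem 6.** *Let $\tau$ be an integer such that, with probability at least $1-\delta$, all $t>\tau$ satisfy $\hat\theta_t\in B_{1/20}$ and $\alpha_t=\ell''(\hat\theta_t^TX_t)$. With probability at least $1-2\delta$, for all $n\ge1$,*

$$
\begin{aligned}
\sum_{t=1}^nr_t\le{}&1.3\,de^{\|\theta^*\|}\ln\left(1+\frac{np_1}{4d}\right)+\frac{\lambda_{\max}(P_1^{-1})}{300}+24e^{\|\theta^*\|}\ln\delta^{-1}\\
&+\tau\left(\frac1{300}+\|\hat\theta_1-\theta^*\|\right)+\frac{p_1\tau^2}2.
\end{aligned}
$$

This implies Theorem 10 of VW, whose first three constants are $3$, $1/75$ and $64$.

### 4.2 An explicit convergence time

The first step is a bound on $p_t$. Put

$$
\nu=\tfrac14\Lambda_{\min}e^{-\|\theta^*\|-1},\qquad A=2+\tfrac12\big(p_1+\hat\theta_1^TP_1^{-1}\hat\theta_1\big),
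$$

and define three constants according to the algorithm.

| | $\gamma$ | $C$ | $\eta$ |
|---|---|---|---|
| truncated EKF | $\Lambda_{\min}$ | $4/\Lambda_{\min}$ | $1-\beta$ |
| plain EKF | $\nu/2$ | $64e^{16A/\nu}/\nu$ | $1$ |

Let $k=\lceil\max(4,\lambda_{\max}(P_1^{-1}),8\gamma^{-1}\ln(d/\delta))\rceil$.

**Proposition 7.** *With probability at least $1-\delta$, we have $p_t\le Ct^{-\eta}$ for all $t\ge k$.*

For the plain EKF, the idea is to use (3) with $u=0$. It shows that the average loss is bounded along every trajectory. The estimate must then spend a positive fraction of the time in a fixed ball, where the curvature is bounded below.

**Theorem 8.** *Let*

$$
R=\|\hat\theta_1-\theta^*\|+kp_1+\ln\delta^{-1}+\frac{4C^2}{2\eta-1},\qquad \mu=\frac{\nu^2}{8R}.
$$

*With probability at least $1-2\delta$, we have $r_t\le R(k/t)^\mu$ for all $t\ge k$. On this event, for every $\varepsilon\in(0,1]$,*

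$$
\hat\theta_t\in B_\varepsilon\qquad\text{for all }t\ge t_\varepsilon:=k\left(\frac{2R}{\nu\varepsilon^2}\right)^{1/\mu}.
$$

*For the truncated EKF, $\alpha_t=\ell''(\hat\theta_t^TX_t)$ if in addition $t\ge(2+2e^{\|\theta^*\|+\varepsilon})^{1/\beta}$.*

Applied with $\delta/2$, this supplies the times in Assumption 5 and Theorem 6. The dependence on $1/\varepsilon$ is polynomial, against $e^{O(1/\varepsilon^4)}$ in Corollary 13 of VW. We compare the two times in Appendix B.3.

Since $\delta$ is arbitrary, the plain EKF converges almost surely from any initialization when the covariates are bounded. To our knowledge this is new. Bercu et al. (2020) introduced the truncation for lack of such a result, Bercu et al. (2025) add a squared gradient to $\alpha_t$, and Lee et al. (2026) start from a batch estimate. Our convergence times remain far too large to be of practical use.

## 5 Quadratic setting

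For the quadratic loss, (C) holds on balls of any radius. A crude bound places the estimate in a large ball, and the term $V_{k+n+1}$ in Theorem 1 then forces it to converge.

**Proposition 9.** *Under Assumption 4, let $\kappa_0=3\sigma^2+2D_{\rm app}^2$ and $k=\lceil\max(4,V_1/\kappa_0,8\Lambda_{\min}^{-1}\ln(d/\delta))\rceil$. With probability at least $1-3\delta$, for all $n\ge1$ and $t>k$,*

$$
\sum_{s=1}^nr_s\le\frac{p_1n}2\big(V_1+\kappa_0(n+\ln\delta^{-1})\big),\qquad
\|\hat\theta_t-\theta^*\|^2\le\frac{100\kappa_0}{\Lambda_{\min}t}\left(3k+\frac d{\Lambda_{\min}}\ln\Big(1+\frac{tp_1}d\Big)\right).
$$

The second bound verifies Assumption 5. The first, with $n=\tau$, makes Corollary 3 global at a cost of order $\tau^2$, against $\tau^3$ in VW. This part is not a term-by-term improvement: VW invoke an analysis of ridge regression, which gives a convergence time with a better dependence on $\Lambda_{\min}$.

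## 6 Conclusion

The local risk bounds for the static EKF follow from one supermartingale, whether the responses are bounded or sub-gaussian. The identity behind it also shows that the logistic filter converges without truncation. A convergence time of realistic size for logistic regression remains to be found.

## Organization of the Appendix

Appendix A proves the main results and depends on nothing that follows it. Appendices B and C contain the proofs for the logistic and quadratic settings.

## A Proofs of Section 3

### A.1 The two lemmas

**Proof of Lemma 4.** With $u=\theta^*$, identity (3) reads

$$
V_{t+1}-V_t=v_t^2-2\zeta_tv_t+w_t\zeta_t^2. \tag{4}
$$

Taking determinants in $P_t^{-1}=P_{t+1}^{-1}-\alpha_tX_tX_t^T$ gives $\det P_{t+1}/\det P_t=1-w_t$. Hence $w_t\in[0,1)$, and we conclude with $\ln(1-w_t)\le-w_t$. ∎

**Proof of Lemma 5.** Put $Z=v(v-2\zeta)$, $q=\mathbb E[v^2]$, $M=h\varepsilon^2D_X^2$ and $s=2\lambda=\ln(2\rho)/(3M+6\kappa)$.

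*The mean.* Let $f(x)=L(\theta^*+x(\theta-\theta^*))$. We may differentiate under the expectation, because $X$ is bounded and $\ell(y,z)-b(z)/a$ is affine in $z$. We have $f'(0)=0$, and (C) gives $\rho q\le f''\le q/\rho$ on $[0,1]$. Integrating once yields $\mathbb E[\zeta v]=f'(1)\ge\rho q$, a comparison also used by VW. Integrating twice bounds $f(1)-f(0)$. Thus

$$
\mathbb E[Z]\le-(2\rho-1)q,\qquad L(\theta)-L(\theta^*)\le\frac q{2\rho}. \tag{5}
$$

*The exponential moment.* Let $x\in[0,1/\kappa]$ be any function of $X$. Since $z\mapsto z^{x\kappa}$ is concave, (C) and Jensen's inequality give

$$
\mathbb E[e^{x\zeta^2}\mid X]\le e^{x\kappa}. \tag{6}
$$

Let $T=3M+6\zeta^2$. Then $v^2\le M\le T$ and $(v-2\zeta)^2\le3v^2+6\zeta^2\le T$. Therefore $|Z|^j\le v^2T^{j-1}$ for $j\ge2$. As $j!\ge2(j-1)!$ for such $j$,

$$
e^{sZ}\le1+sZ+v^2\sum_{j\ge2}\frac{s^jT^{j-1}}{j!}\le1+sZ+\frac{sv^2}2\big(e^{sT}-1\big).
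$$

Since $6s\le1/\kappa$, (6) yields $\mathbb E[e^{sT}\mid X]\le e^{s(3M+6\kappa)}=2\rho$. As $v$ is a function of $X$, we deduce from (5) that

$$
\mathbb E[e^{sZ}]\le1-s(2\rho-1)q+\frac s2(2\rho-1)q\le e^{-s(2\rho-1)q/2}\le e^{-sc[L(\theta)-L(\theta^*)]}.
$$

Finally, (6) with $x=sw$ gives $\mathbb E[e^{sw(\zeta^2-\kappa)}]\le1$. Since $\lambda=s/2$, the lemma follows from the last two bounds by the Cauchy–Schwarz inequality. ∎

### A.2 The theorem and its corollaries

**Proof of Theorem 1.** Given $\mathcal F_{t-1}$, the pair $(\hat\theta_t,P_t)$ is fixed, $(X_t,y_t)$ is distributed as $(X,y)$, and $w_t$ is a function of $X_t$. By Lemma 5, we may apply (2) to

$$
U_t=\lambda(\Delta_t+cr_t)\mathbf 1\{\hat\theta_t\in B_\varepsilon\}.
$$

On the resulting event, if $\hat\theta_{k+1},\dots,\hat\theta_{k+n}\in B_\varepsilon$, Lemma 4 gives

$$
V_{k+n+1}+c\sum_{t=k+1}^{k+n}r_t\le\kappa\ln\frac{\det P_{k+1}}{\det P_{k+n+1}}+V_{k+1}+\frac{\ln\delta^{-1}}\lambda.
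$$

By the arithmetic–geometric mean inequality on the eigenvalues,

$$
\frac{\det P_{k+1}}{\det P_{k+n+1}}=\det\left(I+\sum_{t=k+1}^{k+n}\alpha_tP_{k+1}^{1/2}X_tX_t^TP_{k+1}^{1/2}\right)\le\left(1+n\frac{hp_1D_X^2}d\right)^d.\qquad∎
$$

For both corollaries we take $k=\tau$ and intersect the events of Theorem 1 and Assumption 5. The intersection has probability at least $1-2\delta$. On it the bound holds for every $n$, and $V_{\tau+1}\le\lambda_{\max}(P_{\tau+1}^{-1})\varepsilon^2$. It remains to check (C) and evaluate the constants.

**Proof of Corollary 2.** Assumption 3 implies (C) with $(\kappa,h,\rho)=(\kappa_\varepsilon,h_\varepsilon,\rho_\varepsilon)$. For $\rho>0.95$ we have $c>0.855$ and $\ln(2\rho)>0.64$. Hence $1/c<6/5$ and $6/(c\ln(2\rho))<11$. ∎

**Proof of Corollary 3.** Here $h=\rho=c=1$. Take $\kappa=3\sigma^2+2D_{\rm app}^2+2\varepsilon^2D_X^2$. For $\theta\in B_\varepsilon$, the residual $\zeta=\theta^TX-y$ has conditional mean $m=\theta^TX-\mathbb E[y\mid X]$, and

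$$
m^2\le(D_{\rm app}+\varepsilon D_X)^2\le\kappa-3\sigma^2.
$$

We linearize the square in the usual way, with an independent standard gaussian $N$:

$$
\begin{aligned}
\mathbb E[e^{\zeta^2/\kappa}\mid X]&=\mathbb E\big[e^{\sqrt{2/\kappa}\,N\zeta}\mid X\big]\le\mathbb E\big[e^{\sqrt{2/\kappa}\,Nm+\sigma^2N^2/\kappa}\mid X\big]\\
&=\sqrt{1+\frac{2\sigma^2}{\kappa-2\sigma^2}}\,\exp\left(\frac{m^2}{\kappa-2\sigma^2}\right)\le\exp\left(\frac{\sigma^2+m^2}{\kappa-2\sigma^2}\right)\le e.
\end{aligned} \tag{7}
$$

So (C) holds, and $6/\ln2<9$ gives the stated constants. ∎

## B Proofs of Section 4

The logistic loss has $|\ell'|\le1$ and $\ell''(z)=1/(2+e^z+e^{-z})$. We will use the elementary bounds

$$
\tfrac14e^{-|z|}\le\ell''(z)\le\tfrac14,\qquad z^2\ell''(z)\le1,\qquad (-yz)_+\le\ell(y,z)\le(-yz)_++\ln2.
$$

Thus $\|\nabla L\|\le1$ and $\nabla^2L\preceq I/4$. For both algorithms, $\alpha_t\le1$ and $\|\hat\theta_{t+1}-\hat\theta_t\|\le p_t$. As in VW, this gives the crude bounds

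$$
r_t\le\|\hat\theta_1-\theta^*\|+(t-1)p_1,\qquad \lambda_{\max}(P_t^{-1})\le\lambda_{\max}(P_1^{-1})+t-1. \tag{8}
$$

Moreover $\nabla^2L\succeq\nu I$ on $B_1$. Taylor's formula inside $B_1$ and convexity along rays outside it give

$$
L(\theta)-L(\theta^*)\ge\frac\nu2\min\big(\|\theta-\theta^*\|^2,\|\theta-\theta^*\|\big). \tag{9}
$$

### B.1 Proof of Theorem 6

We have $\ell'(y,z)^2/\ell''(z)=e^{-yz}$ and $|(\ln\ell'')'|\le1$. Hence (C) holds with $\varepsilon=1/20$, $\kappa=e^{\|\theta^*\|+1/20}$, $h=1/4$ and $\rho=e^{-1/20}>0.95$.

The proof of Theorem 1 also applies to the truncated EKF. Indeed, $w_t\in[0,1)$ is still determined by the past and $X_t$, so (2) applies to the same $U_t$. The inequality $\Phi_{t+1}-\Phi_t\le\Delta_t$ holds whenever the truncation is inactive.

The terms $t>\tau$ therefore obey the bound of Corollary 2 with probability at least $1-2\delta$. Its constants satisfy

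$$
\tfrac65\kappa\le1.3e^{\|\theta^*\|},\qquad \tfrac65\varepsilon^2\le\tfrac1{300},\qquad 11(2\kappa+h\varepsilon^2)\le24e^{\|\theta^*\|}.
$$

We conclude by using (8) for $\lambda_{\max}(P_{\tau+1}^{-1})$ and for the first $\tau$ terms. ∎

### B.2 Control of $P_t$

The next lemma is a time-uniform form of the argument of Ahlswede and Winter (2002). It uses the Golden–Thompson inequality: $\operatorname{Tr}e^{S+S'}\le\operatorname{Tr}(e^Se^{S'})$ for symmetric matrices $S,S'$ (Bhatia, 1997, Section IX.3).

**Lemma 10.** *Let $(G_t)$ be adapted symmetric $d\times d$ matrices with $0\preceq G_t\preceq I$ and $\mathbb E[G_t\mid\mathcal F_{t-1}]\succeq\gamma I$, where $\gamma>0$. With probability at least $1-\delta$,*

$$
\sum_{s<t}G_s\succeq\frac{\gamma t}4I\qquad\text{for all }t\ge\max\big(4,8\gamma^{-1}\ln(d/\delta)\big).
$$

**Proof.** Let $S_n=\sum_{s\le n}G_s$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-G_t}\mid\mathcal F_{t-1}]\preceq e^{-\gamma/2}I$. By Golden–Thompson, $d^{-1}e^{\gamma n/2}\operatorname{Tr}e^{-S_n}$ is a supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta$, we have $\lambda_{\min}(S_n)\ge\gamma n/2-\ln(d/\delta)$ for all $n$. For $n=t-1$ with $t$ in the stated range, this is at least $3\gamma t/8-\gamma t/8$. ∎

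**Proof of Proposition 7.** For the truncated EKF, $P_t^{-1}\succeq t^{-\beta}\sum_{s<t}X_sX_s^T$. It suffices to apply Lemma 10 to $G_s=X_sX_s^T$.

For the plain EKF, let $z_s=\hat\theta_s^TX_s$. Summing (3) with $u=0$ gives

$$
2\sum_{s<t}g_sz_s\le\hat\theta_1^TP_1^{-1}\hat\theta_1+t(1+p_1).
$$

By convexity $\ell(y_s,z_s)\le\ln2+g_sz_s$. Along every trajectory we therefore have

$$
\sum_{s<t}\ell(y_s,z_s)\le At. \tag{10}
$$

Next, for any unit vector $u$ and $x>0$, we have $\mathbb E[(-yu^TX)_+]\ge(L(xu)-\ln2)/x$. Letting $x\to\infty$ and using (9) shows that $\mathbb E[(-yu^TX)_+]\ge\nu/2$.

Set $Q=16A/\nu$ and

$$
G_s=\begin{cases}X_sX_s^T&\text{if }\|\hat\theta_s\|\le Q,\\[2pt] \|\hat\theta_s\|^{-1}(-y_sz_s)_+\,I&\text{otherwise.}\end{cases}
$$

The case is determined by $\mathcal F_{s-1}$, and $\Lambda_{\min}\ge\nu/2$, so Lemma 10 applies with $\gamma=\nu/2$. In the first case $G_s\preceq4e^Q\alpha_sX_sX_s^T$. In the second case $G_s\preceq Q^{-1}\ell(y_s,z_s)I$. With (10), we obtain on the event of the lemma, for all $t\ge k$,

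$$
\frac{\nu t}8I\preceq\sum_{s<t}G_s\preceq4e^QP_t^{-1}+\frac{\nu t}{16}I.
$$

Hence $p_t\le64e^Q/(\nu t)$. ∎

### B.3 Convergence of the two algorithms

**Proof of Theorem 8.** We start from a descent inequality, as do Bercu et al. (2020) and VW. Write $\nabla L_t=\nabla L(\hat\theta_t)$. The Sherman–Morrison formula gives $\|P_t-P_{t+1}\|\le p_t^2$. By Taylor's formula,

$$
r_{t+1}\le r_t-g_t\nabla L_t^TP_{t+1}X_t+\tfrac18p_t^2\le r_t-\nabla L_t^TP_t\nabla L_t+m_t+\tfrac98p_t^2, \tag{11}
$$

where $m_t=\nabla L_t^TP_t(\nabla L_t-g_tX_t)$.

*The noise.* Given $\mathcal F_{t-1}$, the variable $m_t$ is centered and lies in an interval of length $2p_t$. Hoeffding's lemma (Hoeffding, 1963) then gives $\mathbb E[e^{xm_t}\mid\mathcal F_{t-1}]\le e^{x^2p_t^2/2}$ for every real $x$.

Let $\omega_t=(t/k)^\mu$, so that $1\le\omega_{s+1}\le s^\mu$ for $s\ge k$. Note that $\mu\le(2\eta-1)/4$, since $\nu\le1\le C$. Apply (2) to $\omega_{s+1}m_s-\omega_{s+1}^2p_s^2/2$, together with Proposition 7. With probability at least $1-2\delta$, for all $t\ge k$,

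$$
r_k+\sum_{s=k}^{t-1}\omega_{s+1}\big(m_s+\tfrac98p_s^2\big)\le r_k+\ln\delta^{-1}+2C^2\sum_{s\ge k}s^{2\mu-2\eta}\le R. \tag{12}
$$

The last step uses (8) and the bound $2/(2\eta-1)$ on the series.

*The drift.* Suppose that $s\ge k$ and $r_s\le R$. Convexity gives $r_s\le\|\nabla L_s\|\,\|\hat\theta_s-\theta^*\|$, so by (9),

$$
\|\nabla L_s\|^2\ge\min\left(\frac{\nu r_s}2,\frac{\nu^2}4\right)\ge\frac{\nu^2r_s}{4R}=2\mu r_s.
$$

By (8), $P_s\succeq I/(2s)$, and therefore $\nabla L_s^TP_s\nabla L_s\ge\mu r_s/s$. Since $\omega_{s+1}(1-\mu/s)\le\omega_s$, inequality (11) yields

$$
\omega_{s+1}r_{s+1}\le\omega_sr_s+\omega_{s+1}\big(m_s+\tfrac98p_s^2\big).
$$

*Conclusion.* On the event (12), we show by induction that $\omega_tr_t\le R$ for all $t\ge k$. If this holds for $k\le s<t$, then $r_s\le R$ for those $s$. Summing the last display bounds $\omega_tr_t$ by the left side of (12), which completes the induction.

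For $t\ge t_\varepsilon$ we get $r_t\le\nu\varepsilon^2/2$, so $\hat\theta_t\in B_\varepsilon$ by (9). Then $\ell''(\hat\theta_t^TX_t)\ge(2+2e^{\|\theta^*\|+\varepsilon})^{-1}$, which gives the last claim. ∎

**Comparison with Corollary 13 of VW.** The proof of that corollary uses $\hat\theta_1=0$, $P_1\succeq I$ and $\varepsilon\le1$. Its threshold for the truncation is the same as ours. Put

$$
K=1+e^{\|\theta^*\|+\varepsilon},\qquad C'=\frac{20p_1}{\Lambda_{\min}^2}\ln\frac{1250d}{\Lambda_{\min}^4\delta}.
$$

In that range, Theorem 8 at level $\delta/2$ has $k\le R\le KC'/(1-2\beta)$ and $\nu^{-1}\le11K/\Lambda_{\min}$. Using $\ln x\le\sqrt x$,

$$
\ln t_\varepsilon\le\frac{13R^{3/2}}{\nu^{5/2}\varepsilon}\le\frac{3\cdot2^{15}C'^2K^6}{\Lambda_{\min}^6(1-2\beta)^{3/2}\varepsilon^4}.
$$

The right side is the exponent in their convergence time, so ours is no larger in that range.

## C Proofs of Section 5

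**Proof of Proposition 9.** By (4) and $w_t\le1$,

$$
V_{t+1}-V_t\le(v_t-\zeta_t)^2=(y_t-\theta^{*T}X_t)^2.
$$

By (7) with $\varepsilon=0$, we may apply (2) to $(y_t-\theta^{*T}X_t)^2/\kappa_0-1$. With probability at least $1-\delta$, we obtain $V_t\le V_1+\kappa_0(t+\ln\delta^{-1})$ for all $t$. The first bound follows from $r_t\le\frac12\|\hat\theta_t-\theta^*\|^2\le\frac12p_1V_t$.

On the same event, $V_t\le3\kappa_0t$ for $t\ge k$. Outside a second event of probability at most $\delta$, Lemma 10 gives

$$
\|\hat\theta_t-\theta^*\|^2\le\frac{4V_t}{\Lambda_{\min}t},\qquad t\ge k. \tag{13}
$$

So $\hat\theta_t\in B_\varepsilon$ for all $t\ge k$, with $\varepsilon^2=12\kappa_0/\Lambda_{\min}$.

We apply Theorem 1 with this radius and $\kappa=\kappa_0+2\varepsilon^2\le25\kappa_0/\Lambda_{\min}$. Here $V_{k+1}\le4\kappa_0k$ and $\lambda^{-1}\ln\delta^{-1}\le558\kappa_0\Lambda_{\min}^{-1}\ln\delta^{-1}\le70\kappa_0k$. Outside a third event of probability at most $\delta$,

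$$
V_t\le25\kappa_0\left(3k+\frac d{\Lambda_{\min}}\ln\Big(1+\frac{tp_1}d\Big)\right),\qquad t>k.
$$

Substituting in (13) gives the second bound. ∎
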